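# When Does Robustness Help Buyers? A Matroid Characterization for Wasserstein-Robust Product Line Design under Nested Logit

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition.** A firm selects the product line with the best worst-case revenue over an $\ell_1$-Wasserstein ball of utility distributions. Liu et al. (2026) proved that buyers' welfare rises with the radius of the ball when the nominal model is multinomial logit (MNL) and the line is unconstrained. We ask which constraints and substitution patterns preserve this effect, and how much buyers can lose otherwise.

**Methodology/results.** We treat nested logit nominals of any depth and downward-closed constraints, at radii where the optimal robust revenue is positive. Once redundant nesting is removed, welfare is nondecreasing in the radius for all mean utilities and prices if and only if the constraint is a matroid that links only products with the same parent nest. Under any constraint, raising the radius divides the purchase probability by at most $1+(\rho-1)^2/(4\sigma\rho)$, where $\rho$ is the price ratio and $\sigma$ is the smallest nest scale. This factor is sharp whenever $(1+\rho)^{1-\sigma}<2$, and hence always for MNL. Under an empirical nominal, welfare can fall from its maximum almost to the known lower bound, even without constraints.

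**Managerial implications.** With nested logit demand and a separate capacity for each lowest-level nest, a more cautious firm only adds products or replaces them with weakly cheaper and weakly better ones. A capacity shared across nests can make caution hurt buyers, even when prices are nearly equal.

**Keywords:** Nested Logit, Distributionally Robust Optimization, Buyers' Welfare, Matroids.

## 1 Introduction

Liu et al. (2026) study product line design when the distribution of customer utilities is known only up to a Wasserstein distance $\epsilon$. Buyers' welfare appears in the dual of their model, which suggests that a firm guarding its revenue also serves its customers. They prove two welfare results. For every nominal distribution, an optimal line with positive robust revenue delivers welfare at least $\epsilon$. For an unconstrained MNL nominal, the optimal line expands with $\epsilon$, so its welfare rises.

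The first result raises a floor, and welfare may still fall while staying above it. The second excludes both capacity limits and correlated tastes. This leaves a natural question: *when does more robustness make buyers better off?*

We answer it for nested logit models. The answer depends on how the constraint fits the nests. A cardinality limit under MNL preserves the welfare effect, and so does nesting without a constraint. The two together can reverse it.

### 1.1 Main Contributions

All results concern downward-closed constraints and radii at which the optimal robust revenue is positive. Welfare and purchase probabilities are measured under the nominal distribution.

- **A necessary and sufficient condition.** For a nested logit tree without redundant nesting, welfare is nondecreasing in the radius for all mean utilities and prices exactly when the constraint is a direct sum of matroids on sets of sibling products (Theorem 1). Under this condition, the robust problem can also be solved to additive accuracy $\delta\max_i r_i$ with a number of real operations and feasibility queries polynomial in the size of the tree and $\log(1/\delta)$ (Proposition 2).

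- **A bound on the harm to buyers.** For every nested logit model and every constraint, the purchase probability can fall only by a factor $1+(\rho-1)^2/(4\sigma\rho)$. For MNL this is the Kantorovich constant $(1+\rho)^2/(4\rho)$, and it cannot be improved (Theorem 2).

- **Failure under empirical nominals.** With three products, no constraint and nearly equal prices, robustness can drive welfare from its maximum to arbitrarily near the floor $\epsilon$ (Proposition 1).

### 1.2 Related Literature

The closest work is Liu et al. (2026), whose model and dual formula we use. Their Proposition 3 is the unconstrained MNL case of the sufficiency half of Theorem 1. Liu et al. (2023) earlier connected Wasserstein robustness with welfare for a single product and a share-of-choice objective.

Expansion of unconstrained assortments under growing uncertainty is known for MNL parameter uncertainty (Rusmevichientong and Topaloglu 2012), for Kullback–Leibler (KL) balls around MNL (Jin et al. 2025), and for Markov chain choice (Désir et al. 2024). Liu et al. (2026, Section EC.3) show that the first and third of these results fail under a cardinality limit. We know of no earlier characterization of when welfare remains monotone.

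Under MNL, the Wasserstein dual coincides with the KL dual. Efficient algorithms for that case appear in Jin et al. (2025) and Lu et al. (2026), and Zhang et al. (2026) treat further divergences. With nontrivial nests, the two objectives differ.

Our sufficiency proof builds on nominal assortment optimization. Ranking products by attraction times margin over a threshold follows Rusmevichientong et al. (2010). Passing thresholds down a tree and merging candidate assortments upward follows Davis et al. (2014), Gallego and Topaloglu (2014) and Li et al. (2015). The new step is to compare optimizers at two levels of robustness (Lemma 4), for which we use the majorization argument of Hardy et al. (1952). Finally, Sumida et al. (2021) place an explicit weight on welfare under MNL, whereas our firm values only revenue.

### 1.3 Organization

Section 2 recalls the model. Section 3 gives the characterization and the bound for nested logit. Section 4 treats empirical nominals, Section 5 gives the algorithm, and Section 6 concludes. All proofs are in the appendix.

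## 2 The Robust Model

Let $\mathcal A=\{1,\dots,A\}$ be the products, with prices $r_i>0$. Write $\bar r=\max_i r_i$ and $\rho=\bar r/\min_i r_i$. The outside option $0$ has $r_0=0$. The family $\mathcal L$ of feasible lines is closed under taking subsets and contains all singletons. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$.

A customer with utilities $U=(U_0,\dots,U_A)$ chooses a best alternative in $S+0$, with ties going to the lowest price. The nominal law $Q$ of $U$ has a finite first moment. Buyers' welfare, net of the outside option, is
$$W(S)=\mathbb E_Q\Big[\max_{i\in S+0}U_i-U_0\Big].$$
The robust revenue $R_\epsilon(S)$ is the infimum of expected revenue over all laws on $\mathbb R^{A+1}$ within 1-Wasserstein distance $\epsilon$ of $Q$, for the $\ell_1$ ground norm. A line is *optimal at $\epsilon$* if it maximizes $R_\epsilon$ over $\mathcal L$.

Proposition 1 of Liu et al. (2026) states that, for $\epsilon>0$,
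$$R_\epsilon(S)=\max_{\lambda\ge0}\Big\{-\lambda\epsilon+\mathbb E_Q\min_{i\in S+0}\Big[r_i+\lambda\Big(\max_{j\in S+0}U_j-U_i\Big)\Big]\Big\}.\tag{1}$$
With $t=1/\lambda$, this reads
$$R_\epsilon(S)=\sup_{t>0}\frac{g_S(t)-\epsilon}{t},\qquad g_S(t)=\mathbb E_Q\max_{i\in S+0}U_i-\mathbb E_Q\max_{i\in S+0}(U_i-tr_i).\tag{2}$$
The function $g_S$ is concave and rises from $0$ to $W(S)$. Thus $R_\epsilon(S)>0$ exactly when $W(S)>\epsilon$, and the supremum is then attained. We consider radii $0<\epsilon<\epsilon^\dagger:=\max_{S\in\mathcal L}W(S)$, since at larger radii every line earns zero. As $\epsilon\downarrow0$, $R_\epsilon(S)$ tends to the nominal revenue $g_S'(0)$.

The integrand in (1) lies in $[0,\bar r]$, so we may restrict $\lambda$ to $[0,\bar r/\epsilon]$. The integrand is also continuous and is unaffected by any product with $U_i\le U_0$. By dominated convergence, $R_\epsilon(S)$ and $W(S)$ are continuous in the prices and in shifts of the utilities. Shifting a product's utility to $-\infty$ has the same limiting effect as deleting it.

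## 3 The Nested Logit Model and Analysis

### 3.1 The Dual with a Nested Logit Nominal

The products are the leaves of a tree with root $o$. Internal nodes, including the root, are *nests*, and products with the same parent are *siblings*. Nest $k$ has a scale $\sigma_k\in(0,1]$. We have $\sigma_o=1$, and scales are nonincreasing away from the root. Let $\sigma=\min_k\sigma_k$.

For a line $S$ and $\nu\in\mathbb R^A$, set $w_i(S,\nu)=\nu_i$ if $i\in S$ and $w_i(S,\nu)=-\infty$ otherwise. For nests, set
$$w_k(S,\nu)=\sigma_k\log\sum_{n\text{ child of }k}e^{w_n(S,\nu)/\sigma_k},\qquad w:=w_o.$$
The nested logit model with mean utilities $\mu\in\mathbb R^A$ has $U_0=\varepsilon_0$ and $U_i=\mu_i+\varepsilon_i$, where
$$\mathbb P(\varepsilon_0\le x_0,\ \varepsilon_i\le x_i\ \forall i\in\mathcal A)=\exp\big(-e^{-x_0}-e^{w(\mathcal A,-x)}\big)$$
(McFadden 1978). MNL is the case $\sigma=1$.

Put $H(x)=\log(1+e^x)$. The best available utility is Gumbel with location $H(w(S,\mu))$, so
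$$W(S)=H(w(S,\mu)),\qquad g_S(t)=H(w(S,\mu))-H(w(S,\mu-tr)).\tag{3}$$
The purchase probability is $q(S)=1-e^{-W(S)}$. Welfare and purchase probability therefore always move together.

**Lemma 1 (Curvature).** *Suppose $S$ contains a product below nest $k$. The numbers $P_i=\partial w_k(S,\nu)/\partial\nu_i$ form a probability distribution that is positive on every such product. For each direction $\xi$,*
$$\operatorname{Var}_P(\xi)\le\xi^\top\nabla^2w_k(S,\nu)\,\xi\le\operatorname{Var}_P(\xi)/\sigma.$$
*In particular, $w_k(S,\cdot)$ is convex, and $g_S''<0$ for nonempty $S$.*

**Lemma 2 (From Radii to Multipliers).** *Let $0<\epsilon_1<\epsilon_2<\epsilon^\dagger$, and let $S_j$ be optimal at $\epsilon_j$. There are $0<t_1<t_2$ such that $S_j$ maximizes $g_S(t_j)$ over $S\in\mathcal L$.*

### 3.2 The Characterization

Some nesting has no effect on feasible lines. A nest with the same scale as its parent can be merged into that parent. A product that can never be offered with another product below its parent can be moved up one level, and an emptied nest can be deleted. These operations preserve $w(S,\cdot)$ for all $S\in\mathcal L$, and hence preserve $W$ and $R_\epsilon$. They lower the total depth of the leaves, so they end in a tree of the following form.

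**Definition 1 (Reduced Tree).** The tree is *reduced* if:

1. every non-root nest has a strictly smaller scale than its parent; and
2. for every product $i$ with parent $k\ne o$, some other product $l$ below $k$ has $\{i,l\}\in\mathcal L$.

**Definition 2 (Nestwise Matroid).** Let $\mathcal A_k$ be the set of products whose parent is $k$. The family $\mathcal L$ is a *nestwise matroid* if there are matroids $\mathcal M_k$ on the sets $\mathcal A_k$ such that $S\in\mathcal L$ exactly when each $S\cap\mathcal A_k$ is independent in $\mathcal M_k$. Equivalently, $\mathcal L$ is a matroid in which every circuit consists of siblings.

An *upgrade* of a line replaces a product $i$ by a sibling $j$ that could not feasibly be added, where $r_j\le r_i$ and $\mu_j\ge\mu_i$. Write $S\preceq S'$ if $S'$ can be reached from $S$ through feasible lines by additions and upgrades. This implies $w_k(S,\mu)\le w_k(S',\mu)$ at every nest $k$.

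**Theorem 1 (When Robustness Helps Buyers).** *Fix a feasible family $\mathcal L$ and a reduced nested logit tree with its scales. The following are equivalent.*

*(a) $\mathcal L$ is a nestwise matroid.*

*(b) For all $\mu$ and $r$, all $0<\epsilon_1<\epsilon_2<\epsilon^\dagger$, and all lines $S_j$ optimal at $\epsilon_j$, we have $S_1\preceq S_2$.*

*(c) For all such data, $W(S_1)\le W(S_2)$.*

*If (a) fails, then (c) fails for instances with price ratio arbitrarily close to $1$.*

Three special cases show the scope of the result.

- Without a constraint there are no upgrades, so the optimal line expands with the radius under every nested logit model.
- Under MNL, welfare is monotone for all data exactly when $\mathcal L$ is a matroid. This covers a cardinality limit, even when the firm also selects one of several prices for each design it offers.
- Under a single limit $|S|\le p$ with $2\le p<A$, welfare is monotone for all data exactly when all products are siblings in the reduced tree.

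### 3.3 Sufficiency of Nestwise Matroids

Assume (a). Let $\mathcal L_k$ be the feasible lines made of products below node $k$. For a scale $s>0$, a parameter $t>0$ and a threshold $y\in\mathbb R$, define the score
$$\Psi_k^s(S;t,y)=e^{w_k(S,\mu)/s}-e^{(w_k(S,\mu-tr)+ty)/s}.\tag{4}$$
Call $(k,s)$ *monotone* if, whenever $0<t_1\le t_2$ and $y_1>y_2$, any maximizers $S_j$ of $\Psi_k^s(\cdot;t_j,y_j)$ over $\mathcal L_k$ satisfy $S_1\preceq S_2$.

At its own scale, the score of a nest is the sum of its children's scores at that scale. The first lemma handles the children that are products.

**Lemma 3 (Exchanges among Siblings).** *Let $s>0$, $0<t_1\le t_2$ and $y_1>y_2$. Let $S_j$ be a maximum-weight independent set of $\mathcal M_k$ for the weights*
$$\omega_j(i)=e^{\mu_i/s}\big(1-e^{-t_j(r_i-y_j)/s}\big).$$
*Then $S_1\preceq S_2$.*

A child that is a nest must be scored at its parent's scale, where its score is no longer additive. Two effects then compete. Robustness favors a larger selection because it attracts more buyers. It also penalizes the wider price dispersion of that selection, and a small nest scale magnifies the penalty. The next lemma shows that the first effect always prevails.

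**Lemma 4 (Change of Scale).** *If $(k,\sigma_k)$ is monotone, then $(k,s)$ is monotone for every $s>\sigma_k$.*

Induction up the tree then gives (b).

### 3.4 Necessity of Nestwise Matroids

When all prices are equal, the robust firm maximizes welfare. The space of mean utilities splits into regions according to which line does so. The next lemma shows that a curved boundary between two regions produces a counterexample.

**Lemma 5 (Curved Boundaries Reverse Welfare).** *Let $E\subseteq\mathcal A$ and $\mu\in\mathbb R^E$. Suppose exactly two feasible subsets $S,S'$ of $E$ maximize $w(\cdot,\mu)$, and put $\Delta(\nu)=w(S,\nu)-w(S',\nu)$. If some $\xi$ satisfies*
$$\nabla\Delta(\mu)\cdot\xi=0,\qquad \xi^\top\nabla^2\Delta(\mu)\,\xi\ne0,$$
*then (c) fails for instances with price ratio arbitrarily close to $1$.*

A family that is not a matroid forces the firm to trade one product against two. A matroid that is not nestwise forces it to trade products that substitute differently with the rest of the line. We show that both trades give curved boundaries.

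### 3.5 How Much Buyers Can Lose

**Theorem 2 (Bound on the Loss of Purchases).** *Consider any nested logit model and any feasible family. If $0<\epsilon_1<\epsilon_2<\epsilon^\dagger$ and $S_j$ is optimal at $\epsilon_j$, then*
$$q(S_1)\le(1+\kappa)\,q(S_2),\qquad \kappa=\frac{(\rho-1)^2}{4\sigma\rho}.$$
*For every $\rho>1$ and $\sigma\in(0,1]$ with $(1+\rho)^{1-\sigma}<2$, no smaller factor is valid, even for three products.*

The loss is of second order in the price spread. For example, with MNL demand and prices between 8 and 15, raising the radius reduces the purchase probability by less than 9.3% of its value, whatever the constraint.

## 4 Empirical Nominal Distributions

Neither monotonicity nor a bound in terms of $\rho$ extends to the empirical model of Liu et al. (2026).

**Proposition 1 (Welfare Can Fall to the Floor).** *Fix $\rho>1$ and $0<\theta<\theta'<1$. There is an unconstrained instance with three products, price ratio $\rho$, and an empirical nominal supported on three points, such that:*

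- *at all sufficiently small radii, the unique optimal line has welfare $\epsilon^\dagger$;*
- *at radius $\theta\epsilon^\dagger$, every optimal line has welfare below $\theta'\epsilon^\dagger$.*

Their floor $W\ge\epsilon$ is therefore tight at every relative radius, even when the nominal revenue maximizer also maximizes welfare.

## 5 Computational Algorithm

Monotonicity limits how often the best line can change as the dual multiplier moves, and bisection locates the changes. We count arithmetic operations, comparisons, exponentials, logarithms and feasibility queries at unit cost.

**Proposition 2 (Solving the Robust Problem).** *Suppose the nominal is nested logit and $\mathcal L$ is a nestwise matroid. For $0<\epsilon<\epsilon^\dagger$ and $\delta\in(0,1/2)$, one can find a line $S$ with*
$$R_\epsilon(S)\ge\max_{S'\in\mathcal L}R_\epsilon(S')-\delta\bar r$$
*in time polynomial in the size of the tree and $\log(1/\delta)$.*

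## 6 Conclusion

Under nested logit, Wasserstein robustness is guaranteed not to lower buyers' welfare exactly when the constraint is a nestwise matroid of the reduced tree. For other constraints, the price ratio and the smallest nest scale bound the loss of purchases.

Two questions remain open. One is the best factor in Theorem 2 when $(1+\rho)^{1-\sigma}\ge2$. The other is which random utility models beyond nested logit have monotone welfare.

## Appendix

## EC.1 Proofs

### EC.1.1 Proof of Lemma 1

Let primes denote derivatives in direction $\xi$. For the children $n$ of $k$ that contain an offered product, put $p_n=e^{(w_n-w_k)/\sigma_k}$. These numbers are positive and sum to one, and
$$w_k'=\sum_np_nw_n',\qquad w_k''=\sum_np_nw_n''+\sigma_k^{-1}\operatorname{Var}_p(w_n').$$
By induction, $P$ is the $p$-mixture of the children's distributions, and $w_k'=\mathbb E_P\xi$. Since $1\le\sigma_k^{-1}\le\sigma^{-1}$, the law of total variance gives both bounds by induction.

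For $u(t)=w(S,\mu-tr)$ we have $u'<0$ and $u''\ge0$. Hence $-g_S''=H''(u)(u')^2+H'(u)u''>0$. ∎

### EC.1.2 Proof of Lemma 2

Let $t_j$ attain (2) for $S_j$ at $\epsilon_j$. The pair $(S_j,t_j)$ is jointly optimal, so $S_j$ maximizes $g_S(t_j)$. As in Liu et al. (2026), adding the two optimality inequalities gives $(\epsilon_2-\epsilon_1)(1/t_1-1/t_2)\ge0$. Thus $t_1\le t_2$.

If $t_1=t_2=t$, then $(S_1,t)$ is jointly optimal at both radii. The first-order condition $g_{S_1}(t)-tg_{S_1}'(t)=\epsilon_j$ would then hold for both $j$, which is impossible. ∎

### EC.1.3 Proof of Lemma 3

For $j=1,2$, list the products and a marker of weight zero in nonincreasing order of $\omega_j$. Break ties by placing members of $S_j$ first, then the marker, then other products. The matroid greedy algorithm, stopped at the marker, returns $S_j$. Indeed, the list remains sorted after adding a small constant to the weights in $S_j$ and subtracting it from the other product weights, and $S_j$ is then the unique optimum.

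Reorder the products after the marker in list 1 to agree with list 2. This does not affect the greedy output. Now turn list 1 into list 2 by adjacent transpositions, each correcting one inverted pair. Consider such a pair, with $i$ before $i'$ in list 1. Then $i$ is the marker or precedes it in list 1.

If $i$ is the marker, greedy scans one more product. Its output is unchanged or gains that product.

Otherwise $r_i\ge y_1>y_2$, so $\omega_2(i')\ge\omega_2(i)>0$ and $i'$ is a product. With $\tau_j=t_j/s$, the ratio $\omega_1/\omega_2$ is the following function of price:
$$\frac{1-e^{-\tau_1(r-y_1)}}{1-e^{-\tau_2(r-y_2)}}.$$
It is nonnegative and strictly increasing on $[y_1,\infty)$, because $\tau/(e^{\tau x}-1)$ strictly decreases in both $\tau>0$ and $x>0$. If $r_{i'}>r_i$, we would get $\omega_1(i')>\omega_1(i)$, contrary to list 1. Hence $r_{i'}\le r_i$, and then $\omega_2(i')\ge\omega_2(i)>0$ forces $\mu_{i'}\ge\mu_i$.

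Greedy selects a scanned product exactly when its predecessors do not span it. Transposing $i$ and $i'$ therefore either leaves the output unchanged or replaces $i$ by $i'$, where $i'$ is spanned by the old output. Such a replacement is an upgrade. ∎

### EC.1.4 Proof of Lemma 4

Put $\gamma=\sigma_k/s\in(0,1)$ and $\tau=t/\sigma_k$. For $S\in\mathcal L_k$, let
$$X(S)=e^{w_k(S,\mu)/\sigma_k},\qquad Y(S;t,y)=e^{(w_k(S,\mu-tr)+ty)/\sigma_k}.$$
Call $\Psi_k^{\sigma_k}=X-Y$ the *inner* score and $\Psi_k^s=X^\gamma-Y^\gamma$ the *outer* score. Both vanish on the empty line. For nonempty $S$, define
$$C_t(S)=\frac{w_k(S,\mu)-w_k(S,\mu-tr)}{t},\qquad\text{so that}\qquad Y=Xe^{-\tau(C_t-y)}.$$
By convexity of $w_k$, the quantity $C_t(S)$ is nonincreasing in $t$.

We use two facts.

**(F1)** The inner maximizers at $(t,y+d)$ are the minimizers of $Y(\cdot;t,y)-e^{-\tau d}X$.

**(F2)** For $v\ge0$, the outer score is at most $v$ exactly when $Y\ge h_v(X)$, where $h_v(x)=(x^\gamma-v)_+^{1/\gamma}$. The function $h_v$ is convex, since $h_v'(x)=(1-vx^{-\gamma})_+^{(1-\gamma)/\gamma}$ is nondecreasing.

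Let $S_j$ be an outer maximizer at $(t_j,y_j)$, with $t_1\le t_2$ and $y_1>y_2$. If $S_1$ is empty there is nothing to prove. Otherwise $C_{t_1}(S_1)\ge y_1$, since its score is nonnegative. Let $S'$ be an outer maximizer at $(t_1,y_2)$, taking $S'=S_2$ if $t_1=t_2$.

*Step 1: $X(S_1)\le X(S')$.* The outer scores at $(t_1,y_1)$ and $(t_1,y_2)$ have the forms $X^\gamma-\beta_1Z$ and $X^\gamma-\beta_2Z$, with the same function $Z$ and with $\beta_1>\beta_2>0$. Adding the optimality inequalities gives $Z(S')\ge Z(S_1)$. Then
$$X(S')^\gamma-X(S_1)^\gamma\ge\beta_2\big(Z(S')-Z(S_1)\big)\ge0.$$

*Step 2: $X(S')\le X(S_2)$.* We may assume $\alpha:=t_2/t_1>1$. Suppose, for a contradiction, that $a:=X(S_2)<b:=X(S')$.

Let $v_j$ be the largest outer score at $(t_j,y_2)$, and write $h_j$ for $h_{v_j}$. We have $v_1>0$ because $C_{t_1}(S_1)>y_2$. Let $f_j$ be the lower convex envelope of the points $(X(S),Y(S;t_j,y_2))$, $S\in\mathcal L_k$. It is piecewise linear, starts at the origin and has positive slopes. By (F2),
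$$f_j\ge h_j,\qquad f_1(b)=h_1(b),\qquad f_2(a)=h_2(a).$$
We will show that
$$\int_a^bf_2'\ \le\ \int_a^b(f_1')^\alpha\ \le\ \int_a^b(h_1')^\alpha\ <\ \int_a^bh_2'.\tag{EC.1}$$
This gives $f_2(b)<h_2(b)$, the desired contradiction.

For the first inequality, suppose $f_2'(x)>f_1'(x)^\alpha$ at a point where both derivatives exist. Since $\tau_2=\alpha\tau_1$, there are $d_1>d_2$ with
$$e^{-\tau_1d_1}>f_1'(x),\qquad e^{-\tau_2d_2}<f_2'(x).$$
By (F1), the inner maximizers at $(t_1,y_2+d_1)$ have $X>x$, and those at $(t_2,y_2+d_2)$ have $X<x$. This contradicts the monotonicity of $(k,\sigma_k)$.

For the second inequality, convexity of $z\mapsto z^\alpha$ gives
$$(h_1')^\alpha-(f_1')^\alpha\ge\alpha(f_1')^{\alpha-1}(h_1'-f_1').$$
On $[a,b]$, the factor $\alpha(f_1')^{\alpha-1}$ is a positive nondecreasing step function. It is thus, almost everywhere, a nonnegative combination of indicators of intervals $[x,b]$. Each such interval contributes
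$$\int_x^b(h_1'-f_1')=f_1(x)-h_1(x)\ge0.$$

For the third inequality, it suffices by (F2) to prove
$$(1-v_1u)_+^\alpha<1-v_2u\qquad\text{for }0<u<a^{-\gamma}.\tag{EC.2}$$
If $a=0$, then $v_2=0$ and (EC.2) holds for all $u>0$. If $a>0$, then at $u=a^{-\gamma}$,
$$1-v_2u=e^{-\gamma\tau_2(C_{t_2}(S_2)-y_2)}\ge\Big(e^{-\gamma\tau_1(C_{t_1}(S_2)-y_2)}\Big)^\alpha\ge(1-v_1u)_+^\alpha.$$
The first inequality uses $C_{t_2}\le C_{t_1}$. The second holds because the outer score of $S_2$ at $(t_1,y_2)$ is at most $v_1$. At $u=0$ the two sides of (EC.2) agree. The right side is affine, while the left side is convex and is strictly convex near $0$. The inequality is therefore strict between the endpoints.

*Step 3: $S_1\preceq S_2$.* We now know that $X(S_2)\ge X(S_1)>0$. If $C_{t_1}(S_2)>C_{t_1}(S_1)$, then $S_2$ would have a larger outer score than $S_1$ at $(t_1,y_1)$. Hence
$$C_{t_2}(S_2)\le C_{t_1}(S_2)\le C_{t_1}(S_1).$$
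The thresholds $y_j'=\gamma y_j+(1-\gamma)C_{t_j}(S_j)$ therefore satisfy $y_1'>y_2'$.

By (F2), all points $(X(S),Y(S;t_j,y_j))$ lie on or above the convex level curve through the point of $S_j$. They thus lie on or above its tangent at that point, whose slope is
$$(Y/X)^{1-\gamma}=e^{-\tau_j(y_j'-y_j)}.$$
By (F1), $S_j$ is an inner maximizer at $(t_j,y_j')$. Monotonicity of $(k,\sigma_k)$ gives $S_1\preceq S_2$. ∎

### EC.1.5 Proof of Lemma 5

First take $E$ to be the whole catalog. After exchanging $S$ and $S'$ if needed and rescaling $\xi$, we have $\xi^\top\nabla^2\Delta(\mu)\xi=2$. Neither line contains the other, so $\nabla\Delta(\mu)\ne0$. Choose $\zeta$ with $\nabla\Delta(\mu)\cdot\zeta=1$. For small $\delta,\eta>0$, use the data
$$\mu^\eta=\mu+\eta\xi-(1-\delta)\eta^2\zeta,\qquad r^\eta=\mathbf 1+\eta\xi.$$
Adding a constant to all coordinates leaves $\Delta$ unchanged. Hence, uniformly for bounded $t$,
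$$\Delta(\mu^\eta-tr^\eta)=\eta^2(t^2-2t+\delta)+O(\eta^3).$$
At $t=0$, this gives $W(S)>W(S')$ for small $\eta$. With $\bar w=w(S,\mu)$, equation (3) also gives
$$g_S(t)-g_{S'}(t)=\eta^2\big[H'(\bar w)\delta-H'(\bar w-t)(t^2-2t+\delta)\big]+O(\eta^3).\tag{EC.3}$$
Fix $\delta$ so small that the bracket is positive at $t=1$ and negative at $t=3$.

At $\eta=0$, both lines have $g(t)=H(\bar w)-H(\bar w-t)$. The function $g(t)-tg'(t)$ is strictly increasing. Let $\epsilon_1$ and $\epsilon_2$ be its values at $t=1$ and $t=3$, so that $0<\epsilon_1<\epsilon_2<H(\bar w)$. Every other feasible line has a smaller $w$, hence a smaller $g$ at every $t>0$, and hence a strictly smaller robust revenue at both radii.

For small $\eta$, continuity leaves $S$ and $S'$ as the only candidates. Their maximizers in (2) are the unique roots of the first-order conditions, so these tend to $1$ at $\epsilon_1$ and to $3$ at $\epsilon_2$. Evaluating (EC.3) at the maximizer for $S'$ gives $R_{\epsilon_1}(S)>R_{\epsilon_1}(S')$. Evaluating it at the maximizer for $S$ gives $R_{\epsilon_2}(S')>R_{\epsilon_2}(S)$. Welfare thus falls strictly.

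Finally, give each product outside $E$ price $1$ and mean utility $-L$. As $L\to\infty$, the revenue and welfare of each line tend to those of its intersection with $E$. For large $L$, the optimal lines at the two radii meet $E$ in $S$ and $S'$, respectively, and the fall persists. ∎

### EC.1.6 Proof of Theorem 1

*(a) implies (b).* For a nest $k$, we have $\Psi_k^{\sigma_k}=\sum_n\Psi_n^{\sigma_k}$, summed over its children. A line in $\mathcal L_k$ consists of an independent set of $\mathcal M_k$ and a freely chosen line in $\mathcal L_n$ for each child nest $n$. A maximizer therefore maximizes each part separately. By Lemmas 3 and 4 and induction up the tree, $(k,\sigma_k)$ is monotone for every nest $k$.

Let $t_1<t_2$, let $S_j$ maximize $g_S(t_j)$, and put $z_j=g_{S_j}(t_j)/t_j$. By (3),
$$g_S(t)\le tz\iff\Psi_o^1(S;t,z)\le e^{tz}-1,\tag{EC.4}$$
and the same equivalence holds with equalities. Thus $S_j$ maximizes $\Psi_o^1(\cdot;t_j,z_j)$. Since $S_2$ is nonempty, strict concavity gives
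$$z_1\ge g_{S_2}(t_1)/t_1>z_2.$$
Hence $S_1\preceq S_2$, and Lemma 2 yields (b).

Clearly (b) implies (c). It remains to verify the hypothesis of Lemma 5 when (a) fails.

*Case 1: $\mathcal L$ is not a matroid.* We first derive the standard local form of a failure of augmentation. Choose $I,J\in\mathcal L$ with $|I|<|J|$ such that no product of $J\setminus I$ can be added to $I$, and with $|I\setminus J|$ minimal. There is some $i\in I\setminus J$. By minimality, $T=I-i$ can be augmented twice from $J$, say by $j$ and $l$. Thus
$$T+i,\ T+j+l\in\mathcal L,\qquad T+i+j,\ T+i+l\notin\mathcal L.$$

Let $E=T+i+j+l$. Set $\mu=0$ on $T$ and $\mu_j=\mu_l=-L$, and choose $\mu_i$ so that $w(T+i,\mu)=w(T+j+l,\mu)$. As $L\to\infty$, also $\mu_i\to-\infty$, so every maximizer of $w$ among feasible subsets of $E$ eventually contains $T$. The maximizers are then exactly $T+i$ and $T+j+l$.

Let $P$ be the gradient of $w(T+j+l,\cdot)$ at $\mu$. Take $\xi_j=P_l$, $\xi_l=-P_j$ and all other coordinates zero. Along $\xi$, the function $w(T+i,\cdot)$ is constant. By Lemma 1, $w(T+j+l,\cdot)$ has zero first derivative and positive second derivative. Lemma 5 applies.

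*Case 2: $\mathcal L$ is a matroid with a circuit $D$ that does not consist of siblings.* Let $i$ be a deepest product of $D$, let $k$ be its parent, and let $N$ be the set of products below $k$. Then $D\not\subseteq N$, so $k\ne o$. We claim that there are a product $j\notin N$ and a set $T$ containing neither $i$ nor $j$ with
$$T\cap N\ne\emptyset,\qquad T+i,\ T+j\in\mathcal L,\qquad T+i+j\notin\mathcal L.$$
If $|D\cap N|\ge2$, take any $j\in D\setminus N$ and $T=D-i-j$. Otherwise, since the tree is reduced, there is $l\in N-i$ with $\{i,l\}\in\mathcal L$. Extend $\{i,l\}$ to a basis $T+i$ of $D+l$. As $D-i+l$ spans $D+l$, some $j\in D-i$ makes $T+j$ another basis. This proves the claim.

Let $E=T+i+j$. Assign mean utility $u$ to the products of $T\cap N$, zero to those of $T\setminus N$, and $x$ to product $i$. Let $\varphi(u,x)$ be the unique mean utility of $j$ at which $w(T+i)=w(T+j)$, where we suppress the utility vector. By the implicit function theorem, $\varphi$ is real-analytic on $\mathbb R^2$. We have $\varphi(0,x)\to-\infty$ as $x\to-\infty$. As in Case 1, there is therefore a nonempty open set of pairs $(u,x)$ on which $T+i$ and $T+j$ are the only maximizers.

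We show that $\varphi$ is not affine. As $u\to-\infty$, $\varphi(u,0)$ tends to the finite value at which $(T\setminus N)+i$ and $(T\setminus N)+j$ tie. If $\varphi$ were affine, $\varphi(u,0)$ would thus be constant.

Let $m$ be the lowest common ancestor of $i$ and $j$. It is a proper ancestor of $k$, so $\sigma_m>\sigma_k$. The tie requires $w_m(T+i)=w_m(T+j)$. As $u\to+\infty$, both $w_k(T)$ and $w_m(T)$ equal $u+O(1)$. Each nest value is 1-Lipschitz in the value of any child, so
$$w_m(T+i)-w_m(T)\le w_k(T+i)-w_k(T)=O(e^{-u/\sigma_k}).$$
Adding $j$ with a constant mean utility raises $e^{w_m/\sigma_m}$ by a positive constant, because the child of $m$ containing $j$ has no product of $N$. Hence
$$w_m(T+j)-w_m(T)=\Theta(e^{-u/\sigma_m}).$$
These estimates contradict the tie for large $u$.

By analyticity, the Hessian of $\varphi$ is nonzero somewhere in the open set above. At such a point, choose $d\in\mathbb R^2$ with $d^\top\nabla^2\varphi\,d\ne0$. Moving $(u,x)$ in direction $d$ traces a curve of mean utilities on which $\Delta=w(T+i,\cdot)-w(T+j,\cdot)$ vanishes. Differentiating twice shows that its tangent $\xi$ satisfies
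$$\nabla\Delta\cdot\xi=0,\qquad \xi^\top\nabla^2\Delta\,\xi=-\frac{\partial\Delta}{\partial\nu_j}\,d^\top\nabla^2\varphi\,d\ne0.$$
Lemma 5 applies. ∎

### EC.1.7 Proof of Theorem 2

*The bound.* Let $\underline r=\min_ir_i$. A price distribution with mean $m$ has variance at most $(\bar r-m)(m-\underline r)$ (Bhatia and Davis 2000). By the arithmetic–geometric mean inequality, this is at most $m^2(\rho-1)^2/(4\rho)$.

For a nonempty line $S$, put $c(t)=w(S,\mu)-w(S,\mu-tr)$. Then $c(0)=0$ and $c'>0$, and Lemma 1 gives $0\le-c''\le\kappa(c')^2$. Concavity yields $tc'(t)\le c(t)$, and therefore
$$0\le c(t)-tc'(t)=\int_0^t-s\,c''(s)\,ds\le\kappa\int_0^tc(s)c'(s)\,ds=\frac{\kappa c(t)^2}{2}.\tag{EC.5}$$

Let $c_j$ be this function for $S_j$, and put $\psi_j=1-e^{-c_j}$. By (3), $1-e^{-g_{S_j}}=q(S_j)\psi_j$. By Lemma 2, the function $\log(q(S_1)\psi_1)-\log(q(S_2)\psi_2)$ is nonnegative at $t_1$ and nonpositive at some $t_2>t_1$. It thus has a zero $t\in[t_1,t_2]$ at which its derivative is nonpositive. At this $t$ we have $q(S_1)/q(S_2)=\psi_2/\psi_1$, and (EC.5) gives
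$$\frac{c_1-\kappa c_1^2/2}{e^{c_1}-1}\le\frac{tc_1'}{e^{c_1}-1}\le\frac{tc_2'}{e^{c_2}-1}\le\frac{c_2}{e^{c_2}-1}.\tag{EC.6}$$

As a function of $\psi=1-e^{-c}$, the quantity $c/(e^c-1)$ equals
$$B(\psi)=1-\sum_{n\ge1}\frac{\psi^n}{n(n+1)}.$$
Thus $B$ is concave and $\psi B'(\psi)=1-c/\psi$. Bound $B(\psi_2)$ in (EC.6) by the tangent at $\psi_1$, and multiply by $e^{c_1}-1$. This gives
$$\big(c_1e^{c_1}-e^{c_1}+1\big)\Big(\frac{\psi_2}{\psi_1}-1\Big)\le\frac{\kappa c_1^2}{2}.$$
The first factor equals $\int_0^{c_1}se^s\,ds\ge c_1^2/2$. Hence $\psi_2/\psi_1\le1+\kappa$.

*Sharpness.* Assume $(1+\rho)^{1-\sigma}<2$. Put products 1 and 2, with prices $1$ and $\rho$, in a nest of scale $\sigma$. Attach product 3, with price $y$, to the root. The maximal feasible lines are $\{1,2\}$ and $\{3\}$.

Choose $\mu_1-\mu_2$ so that the choice probabilities within $\{1,2\}$, conditional on a purchase, are $\rho/(1+\rho)$ and $1/(1+\rho)$. The conditional price then has mean $m=2\rho/(1+\rho)$ and variance $\sigma\kappa m^2$.

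Take any $y\in(m,(1+\kappa)m)$. To check that the price ratio is $\rho$, note that
$$1-\sigma<\frac{\log2}{\log(1+\rho)}\le\frac{1+\rho}{2\rho},$$
because $(1+\rho)\log(1+\rho)/\rho$ is increasing. Hence $\sigma>(\rho-1)/(2\rho)$, which is equivalent to $(1+\kappa)m<\rho$.

Choose the remaining utility levels so that both maximal lines have nominal revenue $z$. That is, $q(\{1,2\})=z/m$ and $q(\{3\})=z/y$. Line $\{1\}$ earns at most $z/m<z$. As $z\to0$, line $\{2\}$ earns $z(1+\rho)^{1-\sigma}/2+o(z)$. Fix $z$ small enough that this is also below $z$. Differentiating (3) gives
$$-g_{\{1,2\}}''(0)=z(1+\kappa)m-z^2>zy-z^2=-g_{\{3\}}''(0).$$
Thus $g_{\{3\}}(t)>g_{\{1,2\}}(t)$ for small $t>0$. The maximizer in (2) tends to zero with $\epsilon$, so $\{3\}$ is uniquely optimal at some small $\epsilon_2$.

Now lower $\mu_3$ slightly. Line $\{3\}$ stays optimal at $\epsilon_2$. Line $\{1,2\}$ becomes the unique nominal optimum, and so it is optimal at some $\epsilon_1\in(0,\epsilon_2)$. The ratio of purchase probabilities exceeds $y/m$, which can be arbitrarily close to $1+\kappa$. ∎

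### EC.1.8 Proof of Proposition 1

Write $\rho=1+3\beta$ and set $r=(1+3\beta,\,1+\beta,\,1)$. For a small rational $\delta>0$, let $U_0=0$ and use three customer types.

| Probability | $U_1$ | $U_2$ | $U_3$ |
|---|---|---|---|
| $(1-\delta)/2$ | $\delta$ | $\delta$ | $-1$ |
| $(1-\delta)/2$ | $-1$ | $1$ | $1$ |
| $\delta$ | $-1$ | $-1$ | $M/\delta$ |

Take $M=1/(2\theta')-(1-\delta^2)/2>0$, so that $\epsilon^\dagger=W(\{1,3\})=1/(2\theta')$.

The nominal revenue of $\{1,3\}$ is $(1-\delta)(2+3\beta)/2+\delta$. Its proper subsets earn less, and a line containing product 2 earns at most $(1-\delta)(2+2\beta)/2+\delta$. Hence $\{1,3\}$ is uniquely optimal at all small radii.

Now take $\epsilon=\theta\epsilon^\dagger<1/2$, which does not depend on $\delta$. For a type whose positive utility is $u$, the integrand in (1) is the minimum of $\lambda u$ and the lowest price among the offered products that it values. It is zero if no such product is offered. Since $\lambda\le\bar r/\epsilon$, the first and third types contribute $O(\delta)$. As $\delta\to0$,
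$$R_\epsilon(S)\to(1/2-\epsilon)\min\{r_i:i\in S\cap\{2,3\}\},$$
with limit zero if the intersection is empty. For small $\delta$, every optimal line therefore contains product 2 and omits product 3. Its welfare is $(1-\delta^2)/2<\theta'\epsilon^\dagger$. ∎

### EC.1.9 Proof of Proposition 2

*Fixed multiplier.* Fix $t$. For a nest $k$ and a scale $s$, consider the lower convex envelope of the points
$$\big(e^{w_k(S,\mu)/s},\ e^{w_k(S,\mu-tr)/s}\big),\qquad S\in\mathcal L_k.$$
Its slopes are positive, so each vertex is the unique maximizing point of the score (4) for some $y$. We compute the vertices, with a line attaining each, from the bottom of the tree upward.

1. For a sibling matroid, the weights of Lemma 3 are affine in $e^{ty/s}$. Their order and signs change at $O(|\mathcal A_k|^2)$ values. Running greedy on each resulting interval finds all vertices.
2. At scale $\sigma_k$, the point set of nest $k$ is the Minkowski sum of the point sets of its parts. Its envelope is obtained by merging their edges in order of slope.
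3. At the parent's scale, every outer score is maximized at a vertex of the inner envelope. Indeed, let $v$ be the best score among those vertices. They all lie on or above the convex curve $h_v$ of (F2), and hence so does every point. Changing scale therefore requires no new candidate lines.

The root has $O(A^2)$ vertices. By (EC.4), one of them maximizes $g_S(t)$.

*Search over multipliers.* Use the grid $\lambda_n=n\delta\bar r/\epsilon$ for $1\le n\le\lceil1/\delta\rceil$. The expectation in (1) is nondecreasing in $\lambda$. Rounding an optimal multiplier up to the grid thus loses at most $\delta\bar r$.

Section EC.1.6 shows that maximizers of $g_S(t)$ increase in the order $\preceq$ as $t$ increases. Define
$$\Phi(S)=\sum_{i\in S}\big(|\{l:\mu_l\le\mu_i\}|+|\{l:r_l\ge r_i\}|\big)\le2A^2.$$
Every addition or upgrade raises this integer, except a swap of identical siblings, which leaves $g_S$ unchanged. If the maximizers at two grid points have the same $\Phi$, either one is therefore a maximizer at every point between them.

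Bisection on $\Phi$ splits the grid into $O(A^2)$ blocks, each with a common maximizer, using $O(A^2\log(1/\delta))$ fixed-multiplier solves. Within a block the objective in (1) is concave in $\lambda$, so binary search finds its best grid point. Returning the line from the best block gives the stated guarantee. ∎
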